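# A Short Complexity Proof for the Direction Adaptation Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei and Yousefi established high-probability complexity bounds for their direction adaptation evolution strategy (DAES) under bounded noise. The bounds have order $L^2\varepsilon^{-2}$, $L^2\varepsilon^{-1}$ and $L^2\log\varepsilon^{-1}$ for nonconvex, convex and strongly convex objectives. We give a short, self-contained proof with the same assumptions, accuracy and confidence level. The line search is handled by one observation: a short trial step is accepted exactly when it points downhill. One integral then gives all three rates.

## 1 Introduction

The subject of this note is the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n} f(x),$$

in which $f$ is smooth, its gradient $g:=\nabla f$ is unavailable, and an oracle returns values $\tilde f(x)$ within $\omega$ of $f(x)$. The aim is to bound the number of oracle calls needed to reach a point with $\|g(x)\|\le\varepsilon$, where $\varepsilon$ has order $\sqrt\omega$.

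For direct search with exact values, Vicente [2] and Dodangeh and Vicente [3] obtained the nonconvex and convex complexity bounds. Konečný and Richtárik [4] gave a brief unified analysis of a variant whose step-size never increases. Gratton, Royer, Vicente and Zhang [5] treated random polling directions.

For line searches with extrapolation, Brilli, Kimiaei, Liuzzi and Lucidi [6] analyzed coordinate directions. Random directions were analyzed in [7] and, under noise, in [8]. Berahas, Cao and Scheinberg [9] review how descent inequalities lead to complexity bounds with inexact oracles.

For evolution strategies of matrix adaptation type, Kimiaei and Yousefi [1] introduced DAES and proved high-probability bounds under bounded noise. Their main result, [1, Theorem 7], rests on four lemmas, six propositions, a corollary and two earlier theorems. We know of no other proof of it.

### 1.1 Our Contribution

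We prove [1, Theorem 7] in four short steps, obtaining its deterministic version [1, Theorem 4] on the way. No result of [1] is assumed. Three changes shorten the argument.

- **A sign rule for the line search.** It replaces the case analysis of directional derivatives, the local gradient bound, the scale-crossing lemma and the study of the roots of a quadratic inequality.
- **One count for all three classes of objectives.** An integral replaces three separate arguments, including the two-phase recurrence in the convex case.
- **One perturbation estimate for recombination.** The search direction is treated as the best-ranked direction plus a small vector. No angle condition for the individual groups is needed.

Several ingredients come from earlier work. The sampling event, the comparison of the best-ranked sample with a well-aligned one, and the elementary bounds on true decrease, expansions and contractions follow [1]. The spherical estimate is that of [5]. That sufficiently short descent steps succeed is a standard principle; see [4, 6]. The integral is a deterministic form of the variable drift argument of Mitavskiy, Rowe and Cannings and of Johannsen; see [10, Theorem 3]. We prove what we use of each.

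### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm and $\log^+u:=\log\max\{1,u\}$. The iterate and search direction at iteration $\ell\ge0$ are $x^\ell$ and $p^\ell$, and $g^\ell:=g(x^\ell)$.

Section 2 recalls DAES, Section 3 presents the analysis, and Section 4 concludes. Appendix A contains the two deterministic proofs. Appendix B examines the cost of extrapolation and is not needed for the main theorem.

## 2 DAES: The Method of Kimiaei and Yousefi

We record the properties of DAES that the proof uses. Where [1] gives a formula and we give only a range, any choice in that range is allowed.

Let $n\ge2$. The parameters are $0<\alpha_{\min}<\alpha_{\max}$, $a^0\in[\alpha_{\min},\alpha_{\max}]$, $\delta>0$, $\gamma_e,c_\alpha>1$, $\tilde\beta,\rho,\rho_u\in(0,1)$, $0<\tau<\sqrt{\pi/2}$, $\gamma_0\in(0,1/2)$, and positive integers $\ell_{\max},N_{\rm sel}$. Put

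$$R:=\frac{\alpha_{\max}}{\alpha_{\min}},\qquad t_a:=\frac{\tau}{\sqrt n},\qquad t_{\rm sel}:=\frac{t_a}{2R},\qquad r_\tau:=\tau\sqrt{2/\pi}.$$

A weight $\varepsilon_w>0$ is chosen small enough that $\bar\varepsilon:=(1-\varepsilon_w)t_{\rm sel}-\varepsilon_w>0$. The population size is

$$\lambda:=6\left\lceil\frac{\log(\ell_{\max}N_{\rm sel}/\gamma_0)}{3\log(1/r_\tau)}\right\rceil,\qquad\text{so that}\qquad r_\tau^{\lambda/2}\le\frac{\gamma_0}{\ell_{\max}N_{\rm sel}}.\tag{1}$$

### 2.1 Mutation Phase

Iteration $\ell$ generates $N_{\rm sel}$ populations. Each consists of $\lambda/2$ uniform unit vectors, independent of one another and of the past, together with their negatives. Every direction $d$ receives a step-size $\alpha\in[\alpha_{\min},\alpha_{\max}]$, and $\tilde f(x^\ell+\alpha d)$ is evaluated.

### 2.2 Sorting–Selection Phase

One population is retained; the rule for choosing it plays no role here. Its directions $d_1,\dots,d_\lambda$ are listed by increasing noisy value and divided into three consecutive groups of equal size.

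### 2.3 Recombination Phase

**Search direction.** Let $d_{{\rm rec},k}$ be a convex combination of group $k$ with weight $1-\varepsilon_w$ on its first member. The triangular recombination [1, (22)–(26)] produces $c_1,c_2,c_3>0$, written $\theta_k^\ell\alpha_{{\rm rec},k}^\ell$ there, and sets

$$p^\ell:=\delta\frac{v}{\|v\|},\qquad v:=\frac1{c_1}\sum_{k=1}^3c_kd_{{\rm rec},k},\qquad\text{where}\quad c_2+c_3\le\rho\bar\varepsilon c_1.\tag{2}$$

If $v=0$, it sets $p^\ell:=\delta d_1$.

**Signed search and extrapolation.** A signed step $t$ *passes* if

$$Q(t):=\tilde f(x^\ell+tp^\ell)-\tilde f(x^\ell)+\tilde\beta t^2<0,\tag{3}$$

and *fails* otherwise. The method chooses $\alpha^{\ell0}$ with $\max\{\alpha_{\min},a^\ell/c_\alpha\}\le\alpha^{\ell0}\le a^\ell$. It tries $\alpha^{\ell0}$ and, if that fails, $-\alpha^{\ell0}$.

- If both fail, the iteration is *unsuccessful*. Then $x^{\ell+1}:=x^\ell$ and $a^{\ell+1}:=\max\{\alpha_{\min},\rho_ua^\ell\}$.
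- Otherwise it is *successful*. The passing step is repeatedly multiplied by $\gamma_e$ until one of these *expansion trials* fails. With $t_\ell$ the last passing step, $x^{\ell+1}:=x^\ell+t_\ell p^\ell$ and $a^{\ell+1}:=a^\ell$.

The noisy value of the new iterate is stored for the next iteration.

## 3 Analytical Study of DAES

We first count iterations under an angle condition (Subsection 3.2), and then verify that condition for the random directions (Subsection 3.3).

### 3.1 Assumptions

The following assumptions of [1] are in force throughout.

**Assumption 1** $(\mathbf{A_S})$. The set $\mathcal L:=\{x:f(x)\le f(x^0)\}$ is compact.

**Assumption 2** $(\mathbf{A_L})$. The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$, with $L>0$.

**Assumption 3** $(\mathbf{A_N})$. Every oracle value satisfies $|\tilde f(x)-f(x)|\le\omega$, where $0<2\omega<\tilde\beta\alpha_{\min}^2$.

Fix a minimizer $\underline x$, and put

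$$\psi_\ell:=f(x^\ell)-f(\underline x),\qquad D:=\max_{x\in\mathcal L}\|x-\underline x\|,\qquad \beta:=\tilde\beta-\frac{2\omega}{\alpha_{\min}^2}>0,\qquad M:=\tilde\beta+\frac{L\delta^2}2.$$

Taylor's estimate and the noise bound give

$$|\tilde f(x+z)-f(x)-g(x)^Tz|\le\tfrac L2\|z\|^2+\omega.\tag{4}$$

**Approximate stationarity.** Let $\kappa_\star:=\sqrt{2c_\alpha L/M}$ and $a_\omega:=\kappa_\star\sqrt{\omega/L}$. As in [1], we impose the feasibility condition

$$\alpha_{\min}\le a_\omega\le a^0.\tag{5}$$

The accuracy in [1] is expressed through the constants

$$C_d^0:=\frac1\delta\left[\frac{\gamma_e\kappa_\star M}{L}+\frac{2c_\alpha}{\rho_u\kappa_\star}\right],\qquad C_{\rm sel}:=\frac1{t_{\rm sel}}\left[\frac{\kappa_\star(R+R^2)}2+\sqrt{\frac{2\tilde\beta}L}\right].$$

We need one fact about each. Substitution, together with (5), $R>1$ and $2\omega<\tilde\beta\alpha_{\min}^2$, gives

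$$C_d^0\sqrt{L\omega}=(\gamma_e+\rho_u^{-1})\frac{Ma_\omega}{\delta}>\frac{2Ma_\omega}\delta,\tag{6}$$

$$\alpha_{\max}t_{\rm sel}\,C_{\rm sel}\sqrt{L\omega}=\alpha_{\max}\left[\frac{R+R^2}2La_\omega+\sqrt{2\tilde\beta\omega}\right]\ge L\alpha_{\max}^2+2\omega.\tag{7}$$

### 3.2 Complexity with Deterministic Directions

The two results of this subsection hold for any sequence of directions with $\|p^\ell\|=\delta$. Lemma 1 describes one iteration, and Theorem 1 sums over iterations.

**Lemma 1 (Outcome of the line search).** *Every iteration makes at most*

$$N_e:=\left\lceil\log^+_{\gamma_e}\left(\sqrt{\psi_0/\beta}\,/\alpha_{\min}\right)\right\rceil$$

*expansion trials. Moreover:*

(a) *if iteration $\ell$ is unsuccessful, then $|(g^\ell)^Tp^\ell|<2Ma^\ell$;*

(b) *if it is successful, then $|(g^\ell)^Tp^\ell|<2M\gamma_e|t_\ell|$ and $\psi_\ell-\psi_{\ell+1}>\beta t_\ell^2$.*

The proof is in Appendix A.1.

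For $\varepsilon>0$ and $\Delta\in(0,1]$, define

$$a_\varepsilon:=\frac{\Delta\delta\varepsilon}{2M},\qquad K:=\frac1\beta\left(\frac{2M\gamma_e}{\Delta\delta}\right)^2,\qquad B(\varepsilon,\Delta):=\left\lceil\log^+_{1/\rho_u}\frac{a^0}{a_\varepsilon}\right\rceil+KJ(\varepsilon),\tag{8}$$

where

$$J(\varepsilon):=\begin{cases}\psi_0/\varepsilon^2&\text{for general } f,\\[2pt] 2D/\varepsilon&\text{for convex } f,\\[2pt] \dfrac{1+\log^+(2\mu_c\psi_0/\varepsilon^2)}{2\mu_c}&\text{for }\mu_c\text{-strongly convex } f.\end{cases}$$

**Theorem 1 (Iteration count).** *Let $a_\varepsilon\ge\alpha_{\min}$, and let $T\ge0$ be an integer such that*

$$\|g^\ell\|>\varepsilon\qquad\text{and}\qquad|(g^\ell)^Tp^\ell|\ge\Delta\delta\|g^\ell\|\qquad\text{for all }\ell<T.\tag{9}$$

*Then $T\le B(\varepsilon,\Delta)$, and every unsuccessful iteration $\ell<T$ has $a^\ell>a_\varepsilon$.*

The proof is in Appendix A.2. By (5) and (6), the condition $a_\varepsilon\ge\alpha_{\min}$ holds for every $\varepsilon\ge\Delta^{-1}C_d^0\sqrt{L\omega}$, which is the range in [1, Theorem 4].

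**Remark 1.** We follow the asymptotic convention of [1]. The dependence on $\varepsilon$ and on large $L$ is displayed. The quantities $\psi_0,D,\mu_c,\beta,\Delta$, the tuning parameters and the per-iteration budget $\lambda N_{\rm sel}+2+N_e$ count as constants. Thus $K=\mathcal O(L^2)$, and the first term of $B$ is $\mathcal O(\log(L/\varepsilon))$. In fact, $1/K$ is exactly the efficiency constant of [1, Proposition 3].

### 3.3 Complexity with Randomized Directions

#### 3.3.1 Probabilistic Angle Conditions

Let $E_G$ be the event that every population of every iteration $\ell<\ell_{\max}$ contains a direction $d$ with $|(g^\ell)^Td|\ge t_a\|g^\ell\|$.

**Proposition 1.** $\mathbb P(E_G)\ge1-\gamma_0$.

*Proof.* Fix a unit vector $u$, let $d$ be uniform on the unit sphere, and put $P:=\mathbb P(|u^Td|<t_a)$. Note that $t_a<1$. The latitude $\theta=\arcsin|u^Td|$ has density $\cos^{n-2}\theta/W_{n-2}$ on $[0,\pi/2]$, where $W_m:=\int_0^{\pi/2}\cos^m\theta\,d\theta$.

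For $n=2$, we get $P=\frac2\pi\arcsin t_a\le t_a\le r_\tau$. For $n\ge3$, we have $\cos^{n-2}\theta\le\cos\theta$, and Wallis' identity gives $W_{n-2}^2\ge W_{n-2}W_{n-1}=\frac{\pi}{2(n-1)}$. Hence again $P\le t_a/W_{n-2}\le r_\tau$.

Given the past, a population therefore lacks the required direction with probability at most $r_\tau^{\lambda/2}$ (zero if $g^\ell=0$). A union bound and (1) finish the proof. ∎

**Proposition 2.** *On $E_G$, if $\ell<\ell_{\max}$ and $\|g^\ell\|\ge C_{\rm sel}\sqrt{L\omega}$, then*

$$-(g^\ell)^Tp^\ell\ge\Delta_r\delta\|g^\ell\|,\qquad\text{where}\quad\Delta_r:=\frac{(1-\rho)\bar\varepsilon}{1+\rho\bar\varepsilon}.$$

*Proof.* Write $g=g^\ell$ and $G:=\alpha_{\max}t_{\rm sel}\|g\|$. The retained population is symmetric, so it has a mutation point $x^\ell+z$ with $g^Tz\le-\alpha_{\min}t_a\|g\|=-2G$. The best-ranked point $x^\ell+\alpha_1d_1$ has no larger noisy value. Applying (4) at both points, and then (7), gives

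$$\alpha_1g^Td_1\le-2G+L\alpha_{\max}^2+2\omega\le-G.$$

Since $\alpha_1\le\alpha_{\max}$, it follows that $-g^Td_1\ge t_{\rm sel}\|g\|$. By (2), $v=(1-\varepsilon_w)d_1+e$ with $\|e\|\le\varepsilon_w+\rho\bar\varepsilon$. Therefore

$$-g^Tv\ge(1-\rho)\bar\varepsilon\|g\|>0\qquad\text{and}\qquad\|v\|\le1+\rho\bar\varepsilon.$$

Dividing proves the claim. ∎

#### 3.3.2 Probabilistic Bounds and Complexity

The accuracy of [1] is

$$\varepsilon:=\varepsilon_{\omega,r}=C_r\sqrt{L\omega},\qquad C_r\ge\max\{C_{\rm sel},\,\Delta_r^{-1}C_d^0\}.\tag{10}$$

Let $\ell_T$ be the first index with $\|g^\ell\|\le\varepsilon$, and let $N_f$ be the number of evaluations used to reach it. Let $\ell_\omega$ be the first unsuccessful iteration with $a^\ell\le a_\omega$. An index that does not exist is taken to be $\infty$.

The horizon hypothesis in [1] is $\ell_\omega<\ell_{\max}$. We also allow an alternative that does not depend on the run.

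**Theorem 2 (Kimiaei and Yousefi [1, Theorem 7], with explicit constants).** *Let Assumptions 1–3 and (5) hold, let $\varepsilon$ satisfy (10), and put $B:=B(\varepsilon,\Delta_r)$. On $E_G$, and hence with probability at least $1-\gamma_0$, we have $\min\{\ell_T,\ell_{\max}\}\le B$. If in addition $\ell_\omega<\ell_{\max}$ or $B<\ell_{\max}$, then*

$$\ell_T\le B\qquad\text{and}\qquad N_f\le1+(\lambda N_{\rm sel}+2+N_e)B.\tag{11}$$

*In particular, in the sense of Remark 1, both $\ell_T$ and $N_f$ are*

(i) *$\mathcal O(L^2\varepsilon^{-2})$ for nonconvex $f$;*

(ii) *$\mathcal O(L^2\varepsilon^{-1})$ for convex $f$;*

(iii) *$\mathcal O(L^2\log\varepsilon^{-1})$ for $\mu_c$-strongly convex $f$.*

*Proof.* Proposition 1 gives the probability. Work on $E_G$ and put $T:=\min\{\ell_T,\ell_{\max}\}$. By Proposition 2, condition (9) holds with $\Delta=\Delta_r$. By (5), (6) and (10), $a_\varepsilon>a_\omega\ge\alpha_{\min}$. Theorem 1 now gives both $T\le B$ and $T\le\ell_\omega$.

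Either horizon hypothesis thus forces $T<\ell_{\max}$, so $T=\ell_T$. Finally, after the evaluation at $x^0$, each iteration uses $\lambda N_{\rm sel}$ mutation points, at most two signed trials and at most $N_e$ expansion trials. ∎

**Remark 2.** The budget $\lambda N_{\rm sel}+2+N_e$ in (11) is that of [1, Theorem 4], with $N_e$ as in [1, (44)]. The last paragraph of [1, Appendix A.10] also asserts $N_e\le\lceil\log_{\gamma_e}R\rceil$. We do not use this, since extrapolation is not capped at $\alpha_{\max}$. If $\alpha_{\min}$ shrinks with $\omega$, then $N_e$ grows like $\log\varepsilon^{-1}$. Appendix B shows that in this limit the factor $N_e$ can be removed from (i) and (ii), but not from (iii).

Table 1 lists the parts of the original argument that each step replaces.

**Table 1.** The two proofs of the main theorem.

| Step here | Tool | Replaces in [1] |
|---|---|---|
| Lemma 1 | sign of $Q(t)$ for short steps | Lemma 1, Propositions 1–3, Theorem 1 |
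| Theorem 1 | one integral | Lemma 2, Corollary 1, Theorem 4 |
| Proposition 1 | Wallis' identity | Proposition 4 |
| Proposition 2 and (7) | best direction plus a small vector | Propositions 5–6, Lemmas 3–4 |

## 4 Conclusion

The complexity of DAES follows from two facts. Above the noise level, and with high probability, the search direction inherits the alignment of the best-ranked sample. Along such a direction, the line search cannot end until it has tried a step at least proportional to the gradient norm. The rules for selecting a population and for adapting the mutation step-sizes never enter the proof, so they can be changed within the ranges of Section 2 without affecting Theorem 2.

## Appendix A Proofs in the Deterministic Analysis

### A.1 Proof of Lemma 1

Every trial step has $|t|\ge\alpha_{\min}$, and so $2\omega\le(\tilde\beta-\beta)t^2<Mt^2$. By (3), a passing step therefore lowers $f$ by more than $\beta t^2$. Inductively, the iterates stay in $\mathcal L$ and every passing step has $|t|<\sqrt{\psi_0/\beta}$. A $k$-th expansion trial requires a passing step of size at least $\gamma_e^{k-1}\alpha_{\min}$. Hence $k\le N_e$.

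Put $b:=(g^\ell)^Tp^\ell$. By (3), (4) and the noise bound at $x^\ell$,

$$|Q(t)-bt|\le Mt^2+2\omega<2Mt^2.$$

Call a trial step *short* if $2M|t|\le|b|$. For such a step, $|Q(t)-bt|<|bt|$. Thus **a short step passes if and only if $bt<0$.**

In an unsuccessful iteration, two opposite steps both fail, so they are not short. Hence $|b|<2M\alpha^{\ell0}\le2Ma^\ell$.

In a successful iteration, $t_\ell$ passes and $\gamma_et_\ell$ fails although they have the same sign, so the longer one is not short. Hence $|b|<2M\gamma_e|t_\ell|$. ∎

### A.2 Proof of Theorem 1

*Unsuccessful iterations.* By Lemma 1(a) and (9), each unsuccessful iteration $\ell<T$ has $a^\ell>a_\varepsilon\ge\alpha_{\min}$. At the $m$-th one, $a^\ell=\max\{\alpha_{\min},\rho_u^{m-1}a^0\}$, so $\rho_u^{m-1}a^0>a_\varepsilon$. Their number is therefore at most the first term of $B(\varepsilon,\Delta)$.

*Successful iterations.* On $\mathcal L$ we have $\|g(x)\|^2\ge h(f(x)-f(\underline x))$, where

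$$h(u)=0,\qquad h(u)=u^2/D^2,\qquad h(u)=2\mu_cu$$

in the general, convex and strongly convex cases. The last two are the standard consequences of

$$f(x)-f(\underline x)\le\|g(x)\|\,\|x-\underline x\|-\tfrac{\mu_c}2\|x-\underline x\|^2,$$

with $\mu_c=0$ in the convex case; compare [9, Section 2].

The function $H(u):=\max\{\varepsilon^2,h(u)\}$ is positive and nondecreasing for $u\ge0$. By Lemma 1(b) and (9), a successful iteration $\ell<T$ satisfies $K(\psi_\ell-\psi_{\ell+1})\ge\|g^\ell\|^2\ge H(\psi_\ell)$. Consequently,

$$1\le K\,\frac{\psi_\ell-\psi_{\ell+1}}{H(\psi_\ell)}\le K\int_{\psi_{\ell+1}}^{\psi_\ell}\frac{du}{H(u)}.$$

These intervals do not overlap, so there are at most $K\int_0^{\psi_0}du/H(u)$ successful iterations. For $h=0$ the integral equals $\psi_0/\varepsilon^2$. In the other two cases, splitting it where $h(u)=\varepsilon^2$ bounds it by

$$\frac D\varepsilon+\frac D\varepsilon\qquad\text{and}\qquad\frac1{2\mu_c}+\frac1{2\mu_c}\log^+\frac{2\mu_c\psi_0}{\varepsilon^2},$$

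respectively. In each case this is $J(\varepsilon)$. ∎

## Appendix B The Cost of Extrapolation as the Noise Vanishes

We justify Remark 2. Let $\omega\to0$ with $\alpha_{\min},\alpha_{\max},a^0$ fixed multiples of $\sqrt\omega$, with $\ell_{\max}>B$, and with $f$, $x^0$, $C_r$ and the other tuning parameters fixed. Then $\beta$, $K$, $a_\varepsilon/\alpha_{\min}$ and $a_\varepsilon/\alpha_{\max}$ are constant. Work on $E_G$, and let $X$ be the total number of expansion trials before $\ell_T$. Then

$$X\le N_f\le1+(\lambda N_{\rm sel}+2)B+X.$$

For a successful iteration $\ell<\ell_T$, put $y_\ell:=\gamma_e|t_\ell|/a_\varepsilon$. Lemma 1(b) and (9) give

$$y_\ell>\frac{\|g^\ell\|}\varepsilon\ge\frac{\sqrt{H(\psi_\ell)}}\varepsilon\ge1,\qquad \varepsilon^2y_\ell^2\le K(\psi_\ell-\psi_{\ell+1}).\tag{12}$$

This iteration makes exactly $\log_{\gamma_e}(\gamma_e|t_\ell|/\alpha^{\ell0})=\log_{\gamma_e}y_\ell+\mathcal O(1)$ expansion trials.

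**Cases (i) and (ii).** We charge these trials to the decrease in $f$, as is done for nonconvex objectives in [6, Proposition 4.2]. Their number is $\mathcal O(\sqrt{y_\ell})$, and by (12),

$$\sum_\ell\sqrt{y_\ell}\le\frac K{\sqrt\varepsilon}\sum_\ell\frac{\psi_\ell-\psi_{\ell+1}}{H(\psi_\ell)^{3/4}}\le\frac K{\sqrt\varepsilon}\int_0^{\psi_0}\frac{du}{H(u)^{3/4}}.$$

The right side is $K\psi_0/\varepsilon^2$ in case (i), and at most $3KD/\varepsilon$ in case (ii). Thus $X=\mathcal O(B)$, with no factor $N_e$.

**Case (iii).** Take $f(x)=\|x\|^2/2$, $L=1$, $\|x^0\|=1$, and

$$\tilde\beta=\tfrac12,\qquad\delta=\tfrac14,\qquad c_\alpha=3,\qquad\alpha_{\min}=\sqrt{8\omega},\qquad a^0=\alpha_{\max}=4\sqrt\omega.$$

Assumptions 1–3 and (5) hold, with $\beta=1/4$. A successful step satisfies $\beta t_\ell^2<\|x^\ell\|^2/2$, so it moves the iterate by $\delta|t_\ell|<\|x^\ell\|/2$. After $j$ successes the gradient norm is therefore at least $2^{-j}$.

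Hence, for each integer $0\le j<\log_2\varepsilon^{-1}$, a $(j+1)$-th success occurs before $\ell_T$. By (12), it makes at least $\log_{\gamma_e}(2^{-j}/\varepsilon)-\mathcal O(1)$ expansion trials. Summing over $j$ gives $X=\Omega(\log^2\varepsilon^{-1})$, which is the order of $N_eB$. So the dependence on $N_e$ in (11) is necessary in case (iii). ∎
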